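# SUBGRADIENTS AND SUPPORT FUNCTIONALS IN PRESCRIBED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Luna showed that the Bishop-Phelps density theorem survives when the functionals must satisfy finitely many weak\* continuous linear equations. This paper asks which other convex constraints can be imposed, and answers the question for separable Banach spaces $E$ with the Radon-Nikodým property. For such a space and any nonempty norm closed convex set $L\subset E^*$ there is a dichotomy (Theorem 1.4). Either the subgradients of every lower semicontinuous proper convex function with bounded domain contain a residual subset of $L$, or some such function has no subgradient in $L$ at all. An intersection condition decides which case occurs. In the same spaces, if a closed convex cone contains one support functional of each bounded closed convex set, then the functionals attaining their supremum on each such set are residual in every translate of the cone (Theorem 1.6). The intersection condition holds for every norm closed subspace $M$ with $E^*/M$ reflexive. Hence these functionals are residual in every translate of such an $M$ whenever $E$ has the Radon-Nikodým property, separable or not (Theorem 2.2). This fails in $c_0$. Density is nevertheless proved in an arbitrary Banach space if, in addition, the natural map $M^\perp\to E^{**}/E$ is compact (Theorem 2.5).

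**1.** Throughout, $E\ne\{0\}$ is a real Banach space with unit ball $B_E$, and topological terms refer to the norm unless another topology is named. We write $\mathcal C(E)$ for the nonempty bounded closed convex subsets of $E$, and $\Gamma(E)$ for the lower semicontinuous (l.s.c.) proper convex functions on $E$ with bounded effective domain. If $f\in\Gamma(E)$ and $\operatorname{dom}f\subset\rho B_E$, then $f$ is bounded below and its conjugate $f^*$ is finite and $\rho$-Lipschitz. The quantity
$$\gamma(x,x^*)=f(x)+f^*(x^*)-\langle x,x^*\rangle$$
is nonnegative, and vanishes exactly when $x^*\in\partial f(x)$. The set of all subgradients of $f$ is denoted by $\operatorname{ran}\partial f$.

The indicator function of a set $C$ is $\psi_C$, and its support function is $S_C=\psi_C^*$. Thus $\Sigma(C)=\operatorname{ran}\partial\psi_C$ consists of the functionals which attain their supremum on $C$. Its nonzero members are the *support functionals* of $C$. For a closed subspace $M$ of $E^*$ we let $M^\perp$ be its annihilator in $E^{**}$, and put
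$$\|x\|_M=\sup\{\langle x,m\rangle\mid m\in B_M\}=\operatorname{dist}(x,M^\perp).$$
The subspace $M$ is *norming* if this is an equivalent norm on $E$.

The Radon-Nikodým property (RNP) enters through a theorem of Phelps [13]: in a space with the RNP, every bounded closed convex set is the closed convex hull of its strongly exposed points. We also use the Lagrange multiplier rule: if $a,b$ are real concave functions on a convex set $A$, and $b>0$ somewhere, then
$$\sup\{a(x)\mid x\in A,\ b(x)\ge0\}=\inf_{t\ge0}\ \sup_A\,(a+tb).\tag{1}$$

For $f\in\Gamma(E)$, the set $\operatorname{ran}\partial f$ is dense in $E^*$ by the theorems of Bishop-Phelps [1] and Brøndsted-Rockafellar [4]. It is residual if $E$ has the RNP, by work of Phelps, Bourgain and Stegall [13, 2, 18]; see [3]. These results say nothing about a set with empty interior, such as a proper closed linear variety. Luna [9, Corollary 1.9] proved density of support functionals in the varieties $x^*+N^\perp$, where $N\subset E$ is finite dimensional; he also allowed certain unbounded sets. There are versions of the residuality theorem with functionals taken from a predual [14], but they rest on the assumption that those functionals cut small slices from bounded sets. No such assumption is made here. The examples of Read, Rmoutil and Kadets-López-Martín-Werner [15, 16, 8] concern a different question, namely whether a subspace can consist entirely of norm attaining functionals.

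Let $L\subset E^*$ be nonempty, closed and convex. By a *chain* we mean a nonempty totally ordered family. We say that $L$ has the *chain property* if, for every chain $\mathcal F\subset\Gamma(E)$ whose members have the same conjugate on $L$, the function $\sup\mathcal F$ is finite somewhere.

Adding a linear functional to each member of $\mathcal F$ shows that the property is invariant under translation of $L$. If $E$ is separable it is enough to consider increasing sequences, since a family of epigraphs with empty intersection then has a countable subfamily with empty intersection. The whole of $E^*$ has the chain property, because a member of $\Gamma(E)$ is determined by its conjugate. At the other extreme, a single point has it exactly when $E$ is reflexive, by Šmulian's theorem [17].

LEMMA 1.1. *Suppose that $L$ has the chain property, and that the members of a chain $\mathcal F\subset\Gamma(E)$ have the same conjugate $g$ on $L$. Then $F=\sup\mathcal F$ belongs to $\Gamma(E)$, and $F^*=g$ on $L$.*

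*Proof.* Clearly $F\in\Gamma(E)$ and $F^*\le g$ on $L$. Fix $y_0^*\in L$ and $c<g(y_0^*)$. For $f\in\mathcal F$ put
$$A_f=\{x\mid\langle x,y_0^*\rangle-f(x)\ge c\},\qquad \tilde f=f+\psi_{A_f}.$$
The functions $\tilde f$ form a chain in $\Gamma(E)$. By (1) and the convexity of $L$, for $y^*\in L$ we have
$$\tilde f^*(y^*)=\inf_{t\ge0}\Big[(1+t)\,g\Big(\frac{y^*+ty_0^*}{1+t}\Big)-tc\Big],$$
which does not depend on $f$. The chain property therefore gives a point $x$ belonging to every $A_f$. Then $\langle x,y_0^*\rangle-F(x)\ge c$, so $F^*(y_0^*)\ge c$. Now let $c$ increase to $g(y_0^*)$. ∎

The next proposition is the main step. The RNP provides small slices, but they are cut by functionals unrelated to $L$. We therefore raise the function as far as possible without changing its conjugate on $L$. After this, the removal of a slice must be detected by a member of $L$. The use of an extremal object is in the spirit of minimal usco maps [14], and the large auxiliary ball which locates the functional is a device from [13, 2].

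PROPOSITION 1.2. *Suppose that $E$ has the RNP and that $L$ has the chain property. Let $f\in\Gamma(E)$, let $U$ be a nonempty relatively open subset of $L$, and let $\varepsilon>0$. Then there exist a nonempty relatively open set $V\subset U$ and a closed ball $B\subset E$ of diameter $\varepsilon$ such that*
$$(f+\psi_B)^*=f^*\quad\text{on }V.$$

*Proof.* After translating $L$ and adding an affine function to $f$, we may assume that $0\in U$ and $\inf f=-1$. Choose $\delta,\rho>0$ such that $L\cap\delta B_{E^*}\subset U$ and $\operatorname{dom}f\subset\rho B_E$. Put $r=\rho+1/\delta$ and $z=\psi_{rB_E}$. Then
$$f^*(y^*)\le1+\rho\|y^*\|\le r\|y^*\|=z^*(y^*)\quad\text{if }\|y^*\|\ge\delta.\tag{2}$$
Let $p$ be the function whose epigraph is the closed convex hull of $\operatorname{epi}f\cup\operatorname{epi}z$. It has domain $rB_E$, satisfies $-1\le p\le z$, and has conjugate $p^*=\max(f^*,z^*)$. By Lemma 1.1 and Zorn's lemma, the family
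$$\{d\in\Gamma(E)\mid p\le d\le z,\ \ d^*=p^*\text{ on }L\}$$
has a maximal element $d$. Since $0\in L$, we have $\inf d=-p^*(0)=-1$.

The space $E\times\mathbb R$ has the RNP, and
$$D=\{(x,t)\mid d(x)\le t\le0\}$$
is a bounded closed convex subset of it. Hence $D$ has a strongly exposed point $(x_0,t_0)$ with $t_0<0$. Choose an open half-space $H$ containing this point such that $t<0$ and $\|x-x_0\|<\varepsilon/4$ for all $(x,t)\in D\cap H$.

The set $D\setminus H$ is closed and convex, and contains $rB_E\times\{0\}$. It therefore has the form $\{(x,t)\mid d_0(x)\le t\le0\}$, where $d_0\in\Gamma(E)$, $d\le d_0\le z$ and $d_0\ne d$. By the maximality of $d$, the relatively open set
$$V=\{y^*\in L\mid d_0^*(y^*)<p^*(y^*)\}$$
is nonempty. On $V$ we have $z^*\le d_0^*<p^*$, and hence
$$z^*<f^*=p^*=d^*\quad\text{on }V.\tag{3}$$
In particular $V\subset U$, by (2).

Fix $y^*\in V$, and choose $x_n\in rB_E$ with $\langle x_n,y^*\rangle-d(x_n)\to f^*(y^*)$. This limit exceeds $d_0^*(y^*)$, so $(x_n,d(x_n))\in H$ for large $n$, and then $\|x_n-x_0\|<\varepsilon/4$. Since $(x_n,d(x_n))\in\operatorname{epi}p$, there exist $a_n\in\operatorname{dom}f$, $b_n\in rB_E$ and $\lambda_n\in[0,1]$ with
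$$\|x_n-\lambda_na_n-(1-\lambda_n)b_n\|\le1/n,\qquad \lambda_nf(a_n)\le d(x_n)+1/n .$$
It follows that
$$\lambda_n\big(\langle a_n,y^*\rangle-f(a_n)\big)+(1-\lambda_n)\langle b_n,y^*\rangle\ge f^*(y^*)-o(1).$$
Here $\langle a_n,y^*\rangle-f(a_n)\le f^*(y^*)$, while $\langle b_n,y^*\rangle\le z^*(y^*)<f^*(y^*)$ by (3). Consequently $\lambda_n\to1$ and $\langle a_n,y^*\rangle-f(a_n)\to f^*(y^*)$. Also $\|a_n-x_n\|\to0$, so $a_n$ eventually lies in $B=x_0+(\varepsilon/2)B_E$. Thus $(f+\psi_B)^*(y^*)=f^*(y^*)$. The ball $B$ does not depend on $y^*$, so this proves the proposition. ∎

In the opposite direction no hypothesis on $E$ is needed. Huff and Morris [7] used the failure of dentability to obtain closed bounded sets without support functionals. Their sets are not convex; here convexity has to be kept.

PROPOSITION 1.3. *Let $f_1\le f_2\le\cdots$ be members of $\Gamma(E)$ with the same conjugate $g$ on $L$, and suppose that $\sup_kf_k\equiv+\infty$. Then there is an $F\in\Gamma(E)$ with $L\cap\operatorname{ran}\partial F=\emptyset$.*

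*Proof.* Define
$$\varphi_k(x)=\inf_y\,[f_k(y)+k\|x-y\|],\qquad F_k=\max(f_1,\varphi_k),\qquad F=\sum_{k\ge1}2^{-k}F_k .$$
Fix $y_0^*\in L$. There are points $y_k$ in the bounded set $\operatorname{dom}f_1$ with $f_k(y_k)\le\langle y_k,y_0^*\rangle-g(y_0^*)+1$. Since $f_1$ is bounded below, there is a constant $c>0$ such that
$$f_1\le F_k\le\min(f_k,\ f_1+ck)\quad\text{for all }k.$$
Hence $F\in\Gamma(E)$, and for each $k$
$$f_1\le F\le f_k+c\sum_{j>k}j2^{-j}.$$
Taking conjugates and letting $k\to\infty$ gives $F^*=g$ on $L$.

Suppose that $y^*\in L\cap\partial F(x)$. Then $F(x)=\langle x,y^*\rangle-g(y^*)\le f_1(x)<\infty$, and so $\varphi_k(x)\le f_1(x)$ for every $k$. For $k\ge j$ this gives
$$\inf_y\,[f_j(y)+k\|x-y\|]\le f_1(x).$$
As $k\to\infty$ the left side tends to $f_j(x)$, because $f_j$ is l.s.c. and bounded below. Thus $\sup_jf_j(x)\le f_1(x)<\infty$, a contradiction. ∎

THEOREM 1.4. *Let $E$ have the RNP, and let $L$ be a nonempty closed convex subset of $E^*$. Consider the following statements.*

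(a) *$L$ has the chain property.*

(b) *For each $f\in\Gamma(E)$, the set $\operatorname{ran}\partial f$ contains a dense $G_\delta$ subset of $L$.*

(c) *Each $f\in\Gamma(E)$ has at least one subgradient in $L$.*

*Then* (a) *implies* (b)*, and* (b) *implies* (c)*. If $E$ is separable, the three statements are equivalent.*

*Proof.* It is trivial that (b) implies (c). For separable $E$, Proposition 1.3 shows that (c) implies (a).

Assume (a), and let $f\in\Gamma(E)$. We construct families $\mathcal V_n$ of disjoint nonempty relatively open subsets of $L$, each family having dense union, together with functions $f_V\in\Gamma(E)$ such that $f_V^*=f^*$ on $V$. Begin with $\mathcal V_0=\{L\}$ and $f_L=f$. For each $U\in\mathcal V_{n-1}$, take a maximal disjoint family of nonempty relatively open sets $V\subset U$ for which some closed ball $B_V$ of diameter $1/n$ satisfies $(f_U+\psi_{B_V})^*=f_U^*$ on $V$. Its union is dense in $U$, by Proposition 1.2. Put $f_V=f_U+\psi_{B_V}$, and let $\mathcal V_n$ consist of all the sets so obtained.

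By Baire's theorem, $G=\bigcap_n\bigcup\mathcal V_n$ is a dense $G_\delta$ subset of $L$. Let $y^*\in G$, and let $V_n$ be the member of $\mathcal V_n$ containing it. The sets $A_n=\operatorname{dom}f_{V_n}$ decrease, $\operatorname{diam}A_n\le1/n$, and $f_{V_n}=f$ on $A_n$. Choose $x_n\in A_n$ with $\gamma(x_n,y^*)<1/n$. Then $(x_n)$ converges to some $x$, and $\gamma(x,y^*)=0$ by lower semicontinuity. So $y^*\in\partial f(x)$, which proves (b).

We record a further fact. Since $x$ lies in the closure of $A_n$ and $f^*=f_{V_n}^*$ on $V_n$,
$$f^*(v^*)\le f^*(y^*)+\langle x,v^*-y^*\rangle+\tfrac1n\|v^*-y^*\|\quad\text{for }v^*\in V_n.\tag{4}$$
Thus $f^*|_L$ is Fréchet differentiable at each point of $G$, with a derivative given by a point of $E$. ∎

The bounded domain in (b) is only a convenience. Let $f$ be any l.s.c. proper convex function, and intersect the sets $G$ obtained for the functions $f+\psi_{nB_E}$ with $n$ large. If $y^*$ is interior to $\operatorname{dom}f^*$, then $f-y^*$ is coercive, so for large $n$ a minimizer over $nB_E$ is a global minimizer. Hence, under the RNP and (a), $\operatorname{ran}\partial f$ is residual in $L\cap\operatorname{int}\operatorname{dom}f^*$.

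For cones, and in particular for subspaces, everything can be expressed in terms of sets. Cones have their vertex at $0$.

LEMMA 1.5. *A closed convex cone $K\subset E^*$ has the chain property if and only if every chain in $\mathcal C(E)$ whose members have the same support function on $K$ has nonempty intersection.*

*Proof.* For necessity, use indicator functions. Conversely, let the members of a chain $\mathcal F\subset\Gamma(E)$ have the same conjugate $g$ on $K$. Fix $c>-g(0)$, and put $D_f=\{x\mid f(x)\le c\}$. These sets form a chain in $\mathcal C(E)$. By (1),
$$S_{D_f}(y^*)=\inf_{t>0}\,t\,[g(y^*/t)+c]\qquad(y^*\in K);$$
the value $t=0$ may be omitted because $f$ is bounded below. So the sets $D_f$ have a common point, and there $\sup\mathcal F\le c$. ∎

If $K$ is a subspace, two convex sets have the same support function on $K$ precisely when they have the same $\sigma(E,K)$-closure.

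THEOREM 1.6. *Let $E$ be separable with the RNP, and let $K\ne\{0\}$ be a closed convex cone in $E^*$. The following are equivalent.*

(a) *Every $C\in\mathcal C(E)$ has a support functional in $K$.*

(b) *For every equivalent norm on $E$, the norm attaining members of $K$ are dense in $K$.*

(c) *For all $C\in\mathcal C(E)$ and $x^*\in E^*$, the set $\Sigma(C)$ contains a dense $G_\delta$ subset of $x^*+K$.*

(d) *Every decreasing sequence in $\mathcal C(E)$ whose members have the same support function on $K$ has nonempty intersection.*

*Proof.* By separability, (d) extends from sequences to chains. So (d) implies (c), by Lemma 1.5 and Theorem 1.4. Clearly (c) implies (a) and (b). It remains to show that (a) and (b) both fail if some sequence $D_1\supset D_2\supset\cdots$ violates (d).

For $y\in D_1$ put
$$h(y)=\frac1{\operatorname{diam}D_1}\sum_{k\ge1}2^{-k}\operatorname{dist}(y,D_k).$$
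This function is continuous and convex, $0<h\le1$, and $h\le2^{-k}$ on $D_k$. Since $E$ is separable, it contains a compact convex symmetric set $Q$ with dense linear span. Define
$$C=\{y+(1-h(y))u\mid y\in D_1,\ u\in Q\}.$$
The set $C$ is convex, because $1-h$ is concave and $Q$ is convex and contains $0$. It is bounded, and it is closed because $Q$ is compact and $h$ is continuous.

Let $y^*\in K\setminus\{0\}$, so that $S_Q(y^*)>0$. Taking $y$ in $D_k$ and letting $k\to\infty$, we find
$$S_C(y^*)=S_{D_1}(y^*)+S_Q(y^*).$$
But the value of $y^*$ at $y+(1-h(y))u$ is at most $S_C(y^*)-h(y)S_Q(y^*)$. So $C$ has no support functional in $K$, and (a) fails.

Next choose $y_0^*\in K$ of norm one, and translate $C$ so that $y_0^*\ge2$ on it. Let $Z$ be the closed convex hull of $(-C)\cup B_E$. The closed convex hull $B'$ of $C\cup Z$ is the unit ball of an equivalent norm. For all $y^*$ near $y_0^*$ we have $S_Z(y^*)<S_C(y^*)$. Suppose that such a $y^*$ attains its supremum on $B'$ at $x=\lim\,[\lambda_nc_n+(1-\lambda_n)z_n]$, where $c_n\in C$, $z_n\in Z$ and $0\le\lambda_n\le1$. Then $\lambda_n\to1$, so $x\in C$ and $y^*$ supports $C$. This is impossible for $y^*\in K$, so (b) fails. ∎

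The unfavorable case can occur for a norming subspace. Let $(q_n)$ enumerate the rationals in $[0,1]$, let $E=\ell_1$, and let $M\subset\ell_\infty$ consist of the sequences $(\varphi(q_n))$ with $\varphi$ continuous on $[0,1]$. Let $D_k$ be the set of probability vectors supported on $\{n\mid n\ge k\}$. Each $S_{D_k}$ takes the value $\max\varphi$ at $(\varphi(q_n))$, and $\bigcap D_k=\emptyset$. Hence some bounded closed convex subset of $\ell_1$ has no support functional in $M$, although $\|\cdot\|_M$ is the norm of $\ell_1$.

In the favorable case a norming subspace also suffices for nonconvex problems. We obtain Stegall's variational principle [18] with constrained perturbations.

COROLLARY 1.7. *Let $E$ have the RNP, and let $M$ be a closed norming subspace of $E^*$ with the chain property. Let $\varphi$ be a proper l.s.c. function on $E$ which is bounded below and has bounded domain. Then each translate of $M$ contains a dense $G_\delta$ set of functionals $y^*$ for which $\varphi-y^*$ has a minimizer to which every minimizing sequence converges.*

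*Proof.* Let $f\in\Gamma(E)$ be the l.s.c. convex envelope of $\varphi$. Let $L$ be the given translate, and take $y^*\in G$ and $x$ as in the proof of Theorem 1.4. Since $f\le\varphi$ and $f^*=\varphi^*$, a minimizing sequence $(x_k)$ for $\varphi-y^*$ satisfies $\gamma(x_k,y^*)\to0$. Given $n$, choose $\tau>0$ with $y^*+\tau B_M\subset V_n$. By (4),
$$\langle x_k-x,m\rangle\le\tau/n+\gamma(x_k,y^*)\quad\text{for }m\in\tau B_M .$$
So $\limsup_k\|x_k-x\|_M\le1/n$ for every $n$. Thus $x_k\to x$, and $x$ minimizes $\varphi-y^*$ by lower semicontinuity. ∎

**2.** We now turn to linear varieties, and first give a sufficient condition for the chain property which depends only on the quotient $E^*/M$. The subspace $M$ need not be weak\* closed, so we cannot pass to a quotient of $E$ as in [9]. Instead we show that a minimal sublinear extension from $M$ is automatically weak\* lower semicontinuous. In this section $\pi:E^*\to E^*/M$ denotes the quotient map.

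PROPOSITION 2.1. *Let $E$ be any Banach space, and let $M$ be a closed subspace of $E^*$ such that $E^*/M$ is reflexive. Then $M$ has the chain property.*

*Proof.* We use Lemma 1.5. Let $\{D_\alpha\}$ be a chain in $\mathcal C(E)$ whose members have the same support function $g$ on $M$, and fix one member $D$. Let $\mathcal H$ be the set of sublinear functions $h:E^*\to\mathbb R$ such that $h=g$ on $M$ and $h\le S_{D_\alpha}$ for all $\alpha$. Each $h\in\mathcal H$ satisfies $-S_D(-x^*)\le h(x^*)\le S_D(x^*)$, and so is Lipschitz. The function $\inf_\alpha S_{D_\alpha}$ belongs to $\mathcal H$, and so does the infimum of any chain in $\mathcal H$. Hence $\mathcal H$ has a minimal element $h$.

We claim that for each $m\in M$ and each bounded weak\* null net $(v_i^*)$ in $E^*$,
$$h(m)\le\liminf_i h(m+v_i^*).\tag{5}$$
Call the right side $\ell$. Passing to a subnet, we may assume that it is a limit and, by reflexivity, that $\pi v_i^*\to\pi u^*$ weakly for some $u^*\in E^*$. By Mazur's theorem, suitable convex combinations of the tails of the net have images converging to $\pi u^*$ in norm. After adding terms which tend to zero in norm, we obtain a bounded weak\* null net $(w_j^*)$ with
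$$w_j^*-u^*\in M,\qquad\limsup_jh(m+w_j^*)\le\ell .$$
Let $0<t<1$. The functionals $m-tu^*+tw_j^*$ belong to $M$ and converge weak\* to $m-tu^*$. Since $S_D$ is weak\* l.s.c. and agrees with $h$ on $M$,
$$\begin{aligned}h(m-tu^*)&\le S_D(m-tu^*)\le\liminf_j h(m-tu^*+tw_j^*)\\&\le h\big((1-t)m-tu^*\big)+t\ell .\end{aligned}$$
In terms of the finite convex function $\theta(s)=h(m-su^*)$, this says
$$\theta(t)\le(1-t)\,\theta\Big(\frac t{1-t}\Big)+t\ell .$$
Substitute $\theta(s)=\theta(0)+s\theta'_+(0)+o(s)$ on both sides. The terms containing $\theta'_+(0)$ cancel, leaving $t\theta(0)\le t\ell+o(t)$. This proves (5).

Now put
$$\underline h(x^*)=\inf\ \liminf_ih(x^*+v_i^*),$$
the infimum being over all bounded weak\* null nets. Then $\underline h\le h$, and $\underline h=g$ on $M$ by (5). Also $\underline h(x^*)\ge\underline h(0)-h(-x^*)$, so $\underline h$ is finite. It is positively homogeneous, and it is subadditive, as one sees by adding two nets over the product of their index sets. Hence $\underline h\in\mathcal H$, and minimality gives $\underline h=h$.

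This means that $h$ is weak\* l.s.c. on bounded sets. By the Krein-Šmulian theorem it is weak\* l.s.c. on $E^*$. There is therefore an $x\in E$ with $\langle x,\cdot\rangle\le h$. Then $\langle x,\cdot\rangle\le S_{D_\alpha}$, and so $x\in D_\alpha$, for every $\alpha$. ∎

Combining this with Theorem 1.4, we obtain the following.

THEOREM 2.2. *Let $E$ have the RNP, and let $M$ be a norm closed subspace of $E^*$ such that $E^*/M$ is reflexive. For each $f\in\Gamma(E)$, the set $\operatorname{ran}\partial f$ contains a dense $G_\delta$ subset of every translate of $M$. In particular this holds for $\Sigma(C)$, for each $C\in\mathcal C(E)$.*

Every separable quotient of $\ell_\infty$ is reflexive [6], and the same is true of the bounded operators on a Hilbert space [12]. So if $E$ is $\ell_1$ or the trace class on $\ell_2$, the theorem applies to every closed $M$ for which $E^*/M$ is separable. Another consequence is a Helly theorem with norm attaining solutions.

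COROLLARY 2.3. *Let $E$ have the RNP, and let $R$ be a reflexive subspace of $E^{**}$. For each $\phi\in R^*$ and $\varepsilon>0$ there is a norm attaining $y^*\in E^*$ such that $\|y^*\|<\|\phi\|+\varepsilon$ and $\langle r,y^*\rangle=\phi(r)$ for all $r\in R$.*

*Proof.* The unit ball of $R$ is weak\* compact, so $R$ is weak\* closed. Thus $R=M^\perp$, where $M$ is its annihilator in $E^*$, and $E^*/M$ is isometrically $R^*$. Apply Theorem 2.2 to $B_E$ and the translate of $M$ corresponding to $\phi$. ∎

The RNP cannot be omitted from these results. If $E=c_0$, then $\Sigma(B_E)$ is the space of finitely supported sequences, which has countable dimension. Whenever $\ell_1/M$ is infinite dimensional, $\pi$ therefore fails to map $\Sigma(B_E)$ onto it, and some translate of $M$ misses $\Sigma(B_E)$. If $M$ is the kernel of a quotient map of $\ell_1$ onto $\ell_2$, this translate has the chain property, by Proposition 2.1.

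What remains true in every Banach space is a density theorem under a compactness hypothesis. Its proof runs a Brøndsted-Rockafellar iteration with a continuous parameter, and then uses Schauder's fixed point theorem to meet the constraint exactly. Parametric forms of the Bishop-Phelps theorem go back to De Bernardi and Veselý [5]. When $N=E^*$, the function $\Psi$ below is one used for monotone operators by Simons and by Marques Alves and Svaiter; see [10].

LEMMA 2.4. *Let $f\in\Gamma(E)$, with $\operatorname{dom}f\subset\rho B_E$ and $\rho>0$. Let $N$ be a closed subspace of $E^*$ such that every point of the unit ball of $N^\perp$ is at distance less than $\delta$ from $E$, where $0<\delta\le1$. Given $x\in\operatorname{dom}f$ and $u^*\in E^*$, define on $\operatorname{dom}f\times N$ the convex function*
$$\Psi(y,w^*)=\Big[f(y)-\langle y,u^*\rangle+\tfrac12\|y-x\|_N^2\Big]+\Big[f^*(u^*+w^*)-\langle x,w^*\rangle+\tfrac12\|w^*\|^2\Big].$$
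*Then $\inf\Psi<100\rho^2\delta$, and*
$$\gamma(y,u^*+w^*)\le\Psi(y,w^*),\qquad\tfrac12\|y-x\|_N^2+\tfrac12\|w^*\|^2\le\Psi(y,w^*)+\gamma(x,u^*).\tag{6}$$

*Proof.* We can write
$$\Psi(y,w^*)=\gamma(y,u^*+w^*)+\langle y-x,w^*\rangle+\tfrac12\|y-x\|_N^2+\tfrac12\|w^*\|^2 .$$
The last three terms have a nonnegative sum, which gives the first inequality in (6). The second follows from
$$\gamma(y,u^*+w^*)+\langle y-x,w^*\rangle+\gamma(x,u^*)=\gamma(y,u^*)+\gamma(x,u^*+w^*)\ge0 .$$

Let $W$ be the weak\* closure of $B_N$, and let $\mu$ be its gauge. Then $\mu\ge\|\cdot\|$, and the conjugate of $\frac12\|\cdot\|_N^2$ is $\frac12\mu^2$. Given $r$ in the unit ball of $N^\perp$, choose $a\in E$ with $\|r-a\|<\delta$. Then $|\langle a,\cdot\rangle|\le\delta$ on $B_N$, hence on $W$, and so $|\langle r,\cdot\rangle|\le2\delta$ on $W$. Thus every point of $W$ is at distance at most $2\delta$ from $N$.

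Let $I$ be the infimum over $y$ of the first bracket in $\Psi$. By Fenchel's duality theorem, there is a $w_0^*\in E^*$ with
$$I+f^*(u^*+w_0^*)-\langle x,w_0^*\rangle+\tfrac12\mu(w_0^*)^2=0 .$$
Since $I\ge-f^*(u^*)$ and $f^*$ is $\rho$-Lipschitz, we get $\frac12\mu(w_0^*)^2\le2\rho\|w_0^*\|$. Hence $\|w_0^*\|\le\mu(w_0^*)\le4\rho$, and we can choose $w^*\in N$ with $\|w^*-w_0^*\|\le9\rho\delta$. For this $w^*$,
$$\inf_y\Psi(y,w^*)\le2\rho(9\rho\delta)+4\rho(9\rho\delta)+\tfrac12(9\rho\delta)^2<100\rho^2\delta .\qquad∎$$

THEOREM 2.5. *Let $E$ be any Banach space, and let $M$ be a norm closed subspace of $E^*$. Suppose that $E^*/M$ is reflexive and that the quotient map $q:E^{**}\to E^{**}/E$ is compact on $M^\perp$. Then for each $f\in\Gamma(E)$, the subgradients of $f$ lying in any translate of $M$ are dense in that translate.*

*Proof.* A linear functional may be subtracted from $f$, so it suffices to find arbitrarily small subgradients in $M$. Let $\operatorname{dom}f\subset\rho B_E$ with $\rho>0$. Fix $\varepsilon>0$, put $\varepsilon_k=2^{-k}\varepsilon$, and choose $\delta_k\in(0,1]$ with $100\rho^2\delta_k\le\varepsilon_k^2$.

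The space $R=M^\perp$ is reflexive. Since $q|_R$ is compact, $R$ has a closed subspace $R_k$ of finite codimension with $\|q|_{R_k}\|<\delta_k$. Being reflexive, $R_k$ is weak\* closed. So $R_k=M_k^\perp$ for a closed subspace $M_k\supset M$, and $M_k/M$ is finite dimensional. Let $T$ be the closure of
$$\Big\{\sum_{k\ge1}\pi w_k^*\ \Big|\ w_k^*\in M_k,\ \|w_k^*\|\le2\varepsilon_{k-1}\Big\}.$$
This is a compact convex symmetric subset of $E^*/M$, contained in the ball of radius $4\varepsilon$. By the Bartle-Graves theorem [11, Proposition 7.2], there is a continuous map $u_0^*:T\to E^*$ with $\pi u_0^*(p)=p$ and $\|u_0^*(p)\|\le2\|p\|$.

We construct continuous maps $x_k:T\to\operatorname{dom}f$ and $u_k^*:T\to E^*$ satisfying
$$\gamma(x_k(p),u_k^*(p))<\varepsilon_k^2\qquad(p\in T).\tag{7}$$
For each $p$, some $y\in\operatorname{dom}f$ satisfies $\gamma(y,u_0^*(p))<\varepsilon_0^2$, and this inequality persists near $p$. Since $\gamma$ is convex in $y$, a finite partition of unity yields $x_0$.

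Given $x_{k-1}$ and $u_{k-1}^*$, let $\Psi_p$ be the function of Lemma 2.4 for $N=M_k$, $x=x_{k-1}(p)$ and $u^*=u_{k-1}^*(p)$. It is convex, its infimum is less than $\varepsilon_k^2$, and its value at any fixed pair is continuous in $p$. Another partition of unity gives continuous maps $x_k:T\to\operatorname{dom}f$ and $w_k^*:T\to M_k$ with $\Psi_p(x_k(p),w_k^*(p))<\varepsilon_k^2$. Put $u_k^*=u_{k-1}^*+w_k^*$. Then (6) gives (7), and also
$$\|w_k^*(p)\|\le2\varepsilon_{k-1},\qquad\|x_k(p)-x_{k-1}(p)\|_M\le2\varepsilon_{k-1}.\tag{8}$$

By (8), the formula $p\mapsto-\sum_k\pi w_k^*(p)$ defines a continuous map of $T$ into itself. Let $p$ be a fixed point, given by Schauder's theorem, and put $u^*=\lim u_k^*(p)$. Then
$$\pi u^*=p+\sum_k\pi w_k^*(p)=0,$$
so $u^*\in M$. Moreover $\|u^*\|\le12\varepsilon$.

It remains to show that $u^*$ is a subgradient. Write $x_k=x_k(p)$. This sequence is bounded, and $\gamma(x_k,u^*)\to0$ by (7). By (8), the cosets $x_k+R$ converge in $E^{**}/R$. Hence there exist $z\in E^{**}$ and a bounded sequence $(r_k)$ in $R$ with $\|x_k-z-r_k\|\to0$. Since $R$ is reflexive, a subsequence of $(x_k)$ converges weakly in $E^{**}$, and its limit $x$ lies in the closed subspace $E$. The function $\gamma(\cdot,u^*)$ is weakly l.s.c., so $\gamma(x,u^*)=0$; that is, $u^*\in\partial f(x)$. ∎

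The hypotheses of Theorem 2.5 hold in each of the following cases:

- $M$ is any norm closed subspace of finite codimension. For weak\* closed $M$ and $f=\psi_C$, this gives the density assertion of [9, Corollary 1.9] for bounded $C$.
- $M$ is the annihilator of a reflexive subspace of $E$.
- $E=\ell_2\oplus c_0$ and $M=\{(Av,v)\mid v\in\ell_1\}$, where $A:\ell_1\to\ell_2$ is compact.

The example in $c_0$ shows that compactness cannot be dropped; in that space the conclusion holds exactly for the subspaces of finite codimension. Reflexivity cannot be dropped either: take $M=\{0\}$ in the dual of James's space, for which $E^{**}/E$ is one dimensional.

Two questions are left open. We have no description of all the admissible varieties in a general space without the RNP. We also do not know whether the three statements of Theorem 1.4 are equivalent when $E$ is not separable.

## REFERENCES

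1. E. Bishop and R. R. Phelps, *The support functionals of a convex set*, Proc. Symp. Pure Math., **7** (1963), 27-35.
2. J. Bourgain, *On dentability and the Bishop-Phelps property*, Israel J. Math., **28** (1977), 265-271.
3. R. D. Bourgin, *Geometric Aspects of Convex Sets with the Radon-Nikodým Property*, Lecture Notes in Math. 993, Springer, 1983.
4. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., **16** (1965), 605-611.
5. C. A. De Bernardi and L. Veselý, *On support points and support functionals of convex sets*, Israel J. Math., **171** (2009), 15-27.
6. A. Grothendieck, *Sur les applications linéaires faiblement compactes d'espaces du type C(K)*, Canad. J. Math., **5** (1953), 129-173.
7. R. E. Huff and P. D. Morris, *Geometric characterizations of the Radon-Nikodým property in Banach spaces*, Studia Math., **56** (1976), 157-164.
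8. V. Kadets, G. López, M. Martín and D. Werner, *Equivalent norms with an extremely nonlineable set of norm attaining functionals*, arXiv:1709.01756.
9. G. Luna, *Subdifferentials of convex functions on Banach spaces*, Pacific J. Math., **47** (1973), no. 1.
10. M. Marques Alves and B. F. Svaiter, *Brøndsted-Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces*, J. Convex Anal., **15** (2008), 693-706.
11. E. Michael, *Continuous selections. I*, Ann. of Math., **63** (1956), 361-382.
12. H. Pfitzner, *Weak compactness in the dual of a C\*-algebra is determined commutatively*, Math. Ann., **298** (1994), 349-371.
13. R. R. Phelps, *Dentability and extreme points in Banach spaces*, J. Funct. Anal., **17** (1974), 78-90.
14.   ———, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.
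15. C. J. Read, *Banach spaces with no proximinal subspaces of codimension 2*, arXiv:1307.7958.
16. M. Rmoutil, *Norm-attaining functionals and proximinal subspaces*, arXiv:1503.06112.
17. V. Šmulian, *On the principle of inclusion in the space of the type (B)*, Mat. Sbornik, **5** (1939), 317-328.
18. C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., **236** (1978), 171-176.
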